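# Closing the Certification Gap of Curvature-Bounded Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A curvature bound for a smooth classifier gives two certificates at a data point: a radius within which no attack exists and, for small curvature, a radius within which one must exist. We ask how far the gap between them can be narrowed by evaluating the network and its gradient at further points, and we answer this for every $\ell_p$ norm. The answer depends on a normalized curvature $h<1/2$. For $1<p\le2$ there is a sharp threshold at $h=\frac12(1-p^{-2})$. Below it, the gap closes geometrically in any input dimension $n$. Above it, a small constant gap costs $\exp(\Theta(n^{2-2/p}))$ evaluations. For $p<2$ this cost is subexponential, and it can only be attained by evaluating the network far outside the threat ball. For $p>2$ the gap has a floor of order $h^{p/(p-2)}$. A few evaluations reach the floor, while going below it takes exponentially many and is NP-hard even with access to the weights.

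## 1 Introduction

Most robustness certificates bound the distance to the decision boundary from one side only. Entesari, Sharifi and Fazlyab (2024) showed that a curvature constant bounds it from both sides, in any $\ell_p$ norm. Suppose a logit difference has value $m>0$ and gradient $g$ at a data point, and its gradient is $L$-Lipschitz from $\ell_p$ to the dual norm $\ell_q$. Set

$$h=\frac{Lm}{\|g\|_q^2}.$$

In units of $m/\|g\|_q$, their robustness and attack certificates enclose the true radius $\varepsilon^*$ as follows:

$$\underline\varepsilon:=\frac{2}{1+\sqrt{1+2h}}\ \le\ \varepsilon^*\ \le\ \frac{2}{1+\sqrt{1-2h}}=:\overline\varepsilon\qquad(h<1/2).\tag{1}$$

A point remains undecided when the perturbation budget lies in this interval, and such points count toward their *certification gap*. The interval has length $h+O(h^3)$.

Formula (1) uses one forward and one backward pass. Once a global curvature bound is available, further passes are cheap. It is therefore natural to ask what they can buy.

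**Our Contributions:** We study the number of evaluations needed to enclose $\varepsilon^*$ in an interval of length $\gamma$, which we call the *gap*. Table 1 summarizes the results.

- We find the optimal order of the gap for each fixed number $k$ of evaluations. For $1<p\le2$ it is $h^{2k-1}$.
- For $p>2$ we identify a floor of order $h^{p/(p-2)}$. In $\ell_\infty$, as $h\to0$, no subexponential number of evaluations improves the gap of (1) by more than a factor $2+o(1)$.
- For $1<p\le2$ we locate the exact threshold $h_p=\frac12(1-p^{-2})$ for closing the gap efficiently.
- We determine the cost above the threshold. The algorithm rests on a sparsification lemma: the gradient at any point of the ball is reproduced by the gradient at a sparse point, which may be far away.

| Norm | Regime | Evaluations |
|---|---|---|
| $p=1$ | $\gamma$ small, $n$ large | $n^{\Theta(1/\gamma)}$ |
| $1<p\le2$ | $h<h_p$ | $O(\log(1/\gamma))$ |
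| $1<p\le2$ | $h>h_p$, $\gamma$ small and fixed | $\exp(\Theta(n^{2-2/p}))$ |
| $1<p\le2$ | $h$ near $1/2$, all small $\gamma$ | $(1/\gamma)^{\Theta(n^{2-2/p})}$ |
| $2<p\le\infty$ | $h$ small, $\gamma\ge Ch^{p/(p-2)}$ | $O(\log\log(1/h))$ |
| $2<p\le\infty$ | $h$ small, $\gamma\le ch^{p/(p-2)}$ fixed | $\exp(\Theta(n))$ |

*Table 1: The cost of guaranteeing gap $\gamma$ in dimension $n$.*

### 1.1 Related Work

**Curvature-based Certification:** Singla and Feizi (2020) certify in $\ell_2$ through a convex dual, which is exact under a condition checked after solving it. Moosavi-Dezfooli et al. (2019) bound the radius of a quadratic model from both sides. Sharifi and Fazlyab (2024) and Entesari and Fazlyab (2026) build complete verifiers from Taylor bounds. Ashtiani et al. (2020) study certification from label queries. We know of no earlier matching upper and lower bounds for certification from a curvature constant.

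**Optimization over Small Balls:** Polyak (2001) showed that smooth problems on small Euclidean balls behave like convex ones. Uderzo (2013) extended this to a class of uniformly convex spaces, and Balashov et al. (2019) proved linear convergence of full-step Frank–Wolfe iterations. Theorem 2.6(a) is a quantitative version of these results and should be regarded as known for $p=2$. Our contribution there is the converse. Iteration (4) below is the $\ell_p$ form of the method of Rackwitz and Fiessler (1978), and is related to the attack of Croce and Hein (2020).

**Sparsification and Lower Bounds:** Replacing a point by an empirical average is Maurey's method (Pisier, 1981). It gives approximation schemes on the simplex (Nesterov, 2003; de Klerk et al., 2008), and our upper bound for $p=1$ is that argument. The scarcity of smooth functions on $\ell_p$ for $p<2$ goes back to Bonic and Frampton (1966). The exponent $n^{2/q}$ also appears in the algorithm of Barak et al. (2012) for a promise version of the matrix $2\to q$ norm. Our lower bounds adapt hidden bumps and resisting oracles (Nemirovski and Yudin, 1983). They use a radial cutoff against unbounded queries, in the spirit of Carmon et al. (2020).

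### 1.2 Preliminaries and Notation

Let $1/p+1/q=1$ and $\bar p=\max\{p,2\}$, and let $B_r$ be the closed $\ell_p$ ball of radius $r$. A function has *curvature at most $L$* if $\|\nabla f(x)-\nabla f(y)\|_q\le L\|x-y\|_p$ for all $x,y\in\mathbb R^n$. Its first-order Taylor remainder is then at most $\frac L2\|x-y\|_p^2$ in absolute value. The positive constants $c,C$ may change from line to line and never depend on $n$.

For $1<p<\infty$ and $g\ne0$, let $u(g)=\nabla\|g\|_q$. This is the unit $\ell_p$ vector with $\langle g,u(g)\rangle=\|g\|_q$. We set $u(0)=0$. Uniform convexity of $\ell_p$ (see Ball et al., 1994) gives

$$\|g\|_q-\langle g,y\rangle\ge c_p\|g\|_q\,\|y-u(g)\|_p^{\bar p}\qquad(y\in B_1).\tag{2}$$

For $2\le q<\infty$ and $\|g\|_q=1$, we have $w^\top Du(g)w=(q-1)\big(\sum_i|g_i|^{q-2}w_i^2-\langle u(g),w\rangle^2\big)\ge0$. Hölder's inequality and homogeneity then give the standard bounds

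$$\|Du(g)\|_{q\to p}\le\frac{q-1}{\|g\|_q},\qquad \|g+w\|_q^2\le\|g\|_q^2+2\|g\|_q\langle u(g),w\rangle+(q-1)\|w\|_q^2.\tag{3}$$

Our networks use the smoothed ReLU $\phi$, defined by $\phi(0)=0$ and $\phi'(t)=\min\{1,\max\{0,t\}\}$. We write $\phi_s(t)=s^2\phi(t/s)$.

## 2 Curvature-based Gap Analysis

### 2.1 Certifiers for Deep Classifiers

The radius of a multiclass classifier is the minimum of the radii of its logit differences, so we treat one difference at a time. We move the data point to the origin and rescale the input and the output. For $0<h<1/2$, this leads to the class $\mathcal F$ of functions $f:\mathbb R^n\to\mathbb R$ with

$$f(0)=1,\qquad\|\nabla f(0)\|_q=1,\qquad\text{curvature at most }h.$$

The radius of $f$ is $\varepsilon^*(f)=\inf\{\|x\|_p:f(x)<0\}$. For $h\ge1/2$ it can be infinite, so we exclude that range.

**Definition 2.1** (Certifier). A certifier with gap $\gamma\in(0,1]$ knows $p,n,h$ and evaluates $(f,\nabla f)$ at adaptively chosen points, starting at the origin. It returns an interval of length at most $\gamma$. For every $f\in\mathcal F$, this interval must contain $\varepsilon^*(f)$ with probability at least $2/3$. We write $N(\gamma)$ for the least worst-case number of evaluations of such a certifier.

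In particular, a deterministic certifier is always correct. Throughout, we put $\mu=\sqrt{1-2h}$ and $V(r)=\min_{B_r}f$. The first lemma reduces certification to minimization over a ball.

**Lemma 2.2** (Bisection). Every $f\in\mathcal F$ satisfies $\mu\le\|\nabla f\|_q\le2$ on $B_{\overline\varepsilon}$. Suppose $\varepsilon^*(f)$ lies in a subinterval of $[0,\overline\varepsilon]$ with length $\ell$ and midpoint $r$. Let $x\in B_r$ satisfy $f(x)\le V(r)+\mu\ell/4$. Then $\varepsilon^*(f)\le r$ if $f(x)<0$, and $\varepsilon^*(f)\ge r-\ell/4$ otherwise.

Starting from $[0,\overline\varepsilon]$, we thus reach gap $\gamma$ in $O(\log(2/\gamma))$ stages. Minimizing over a net at each stage shows that $N(\gamma)\le e^{O(n)}$ for fixed $h$ and $\gamma$. The second lemma is the source of our lower bounds on $N$.

**Lemma 2.3** (Indistinguishability). Let $f_0\in\mathcal F$. Let $f_1\in\mathcal F$ be random, and suppose that always $f_1\le f_0$ and $\varepsilon^*(f_1)<\varepsilon^*(f_0)-\gamma$. If $\mathbb P(f_1(x)\ne f_0(x))\le\pi$ at every point $x$ that may be queried, then gap $\gamma$ requires at least $1/(3\pi)$ evaluations.

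All proofs are in Appendix A.

### 2.2 Certificates from a Few Evaluations

Starting at $x_1=0$, we repeatedly project the origin onto the linearized decision boundary:

$$g_j=-\nabla f(x_j),\qquad\rho_j=\frac{f(x_j)+\langle g_j,x_j\rangle}{\|g_j\|_q},\qquad x_{j+1}=\rho_j\,u(g_j).\tag{4}$$

For every $k$, this is an optimal use of $k$ evaluations, up to a constant factor.

**Theorem 2.4** (Optimal gap with $k$ evaluations). Let $1<p<\infty$, $k\ge1$, and

$$\alpha_k=1+2\sum_{j=1}^{k-1}(\bar p-1)^{-j}.$$

There are $c,C,h_0>0$, depending only on $p$ and $k$, such that the following hold for $h\le h_0$.

(a) Every $f\in\mathcal F$ satisfies $|\varepsilon^*(f)-\rho_k|\le Ch^{\alpha_k}$.

(b) If $n\ge k(k+1)$, no deterministic certifier with $k$ evaluations has gap $ch^{\alpha_k}$.

For $p\le2$ the exponents are $1,3,5,\dots$. For $p>2$ they increase only to $p/(p-2)$. We show next that this limit binds every method.

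### 2.3 A Floor for $p>2$

For $0\le h\le1/2$, define

$$R(h)=\min_{0\le\tau\le1}\big\|\big(1-\tfrac12h\tau^2,\ \tau\big)\big\|_p.$$

When $p=\infty$, we read $p/(p-2)$ as $1$.

**Theorem 2.5** (Gap floor). Let $2<p\le\infty$. As $h\to0$,

$$1-R(h)=\big(\tfrac12-\tfrac1p+o(1)\big)h^{p/(p-2)}.\tag{5}$$

Moreover, there are $c,C,h_0>0$, depending only on $p$, with the following properties.

(a) For $h\le h_0$, a deterministic certifier attains gap $Ch^{p/(p-2)}$ with $O(\log\log(1/h))$ evaluations.

(b) For every fixed $h<1/2$ and $\gamma<1-R(h)$, we have $N(\gamma)=e^{\Theta(n)}$.

(c) Fix a rational $h\le h_0$. Given the weights of a one-hidden-layer network promised to lie in $\mathcal F$, attaining gap $ch^{p/(p-2)}$ is NP-hard under Turing reductions.

For $p=\infty$, the floor in (b) is $h/2+O(h^2)$. This is asymptotically half the gap of (1).

### 2.4 A Sharp Threshold for $1<p\le2$

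For these norms the ball is curved enough to compete with the network. The next theorem says exactly when it wins.

**Theorem 2.6** (Curvature threshold). Let $1<p\le2$ and $h_p=\frac12(1-p^{-2})$. The constants below depend only on $p$ and $h$, unless indicated otherwise.

(a) If $h<h_p$, a deterministic certifier attains any gap $\gamma$ with $C\log(2/\gamma)$ evaluations.

(b) If $h_p<h<1/2$, there is $\gamma_0>0$ such that $N(\gamma_0)\ge\frac13\exp(cn^{2/q})$ for all $n\ge2$.

(c) In case (b), a certifier with gap $\gamma_0$ whose queries lie in $B_K$ needs $\frac13\exp(c_Kn)$ evaluations. Here $K$ is arbitrary, and $c_K>0$ also depends on $K$.

In $\ell_2$, therefore, attack certificates exist up to $h=1/2$, but the gap can be closed efficiently only up to $h=3/8$.

**Remark 2.7.** The hard functions in Theorems 2.5(b) and 2.6(b,c) are networks with activation $\phi$, at most three hidden layers and $O(n)$ neurons.

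## 3 Subexponential Certification Above the Threshold

For $p<2$ we have $2/q=2-2/p<1$, so parts (b) and (c) of Theorem 2.6 differ. In this section we show that the smaller bound (b) is attained.

### 3.1 Gradient Sparsification

By definition, a displacement $Z$ changes the gradient by at most $L\|Z\|_p$. For a sum of independent steps, the change can be far smaller.

**Lemma 3.1** (Gradient sparsification). Let $f$ have curvature at most $L$. Let $Z=Z_1+\dots+Z_s$, where the $Z_j$ are independent, finitely supported and centered. Put $\sigma^2=\sum_j\mathbb E\|Z_j\|_p^2$. Then, for every $x$,

$$|\mathbb Ef(x+Z)-f(x)|\le\tfrac12L\sigma^2.\tag{6}$$

If $1<p\le2$, then also

$$\mathbb E\|\nabla f(x+Z)-\nabla f(x)\|_q\le4\sqrt q\,L\sigma.\tag{7}$$

For steps of equal length along distinct coordinates, $\|Z\|_p=s^{1/p-1/2}\sigma$. Hence (7) fails for general Lipschitz maps when $p<2$, for example for $x\mapsto\|x\|_pe_1$. It matters that the map is a gradient.

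We now define a *probe* as the random vector

$$X=\frac{n^{1/q}}{s}\sum_{j=1}^s\xi_j,\qquad\xi_j\text{ independent and uniform on }\{\pm e_1,\dots,\pm e_n\}.\tag{8}$$

Its law depends neither on $f$ nor on the point whose gradient we want.

**Proposition 3.2** (Guessing a gradient). Let $1<p\le2$, $\eta>0$ and $s\ge256\,q\,n^{2/q}/\eta^2$. If $f$ has curvature at most $L$ and $\|x-y\|_p\le t$, then

$$\mathbb P\big(\|\nabla f(y+tX)-\nabla f(x)\|_q\le\eta Lt\big)\ge6^{-qs}.$$

### 3.2 Summary of Algorithm

For $r\le\overline\varepsilon$, any minimizer $x_r$ of $f$ on $B_r$ satisfies the first-order condition

$$x_r=-r\,u(\nabla f(x_r)).\tag{9}$$

A good guess of its gradient therefore locates the minimizer. Algorithm 1 makes such guesses at geometrically decreasing scales.

> **Algorithm 1: Sparse Probing**
>
> **Input:** radius $r\le\overline\varepsilon$, gap $\gamma$, failure probability $\beta$.
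>
> **Initialize** $\eta=\mu/(4q)$, $s=\lceil256qn^{2/q}/\eta^2\rceil$ and $J=\lceil\log_2(16/(\mu\gamma))\rceil$.
>
> **Repeat** $\lceil6^{qsJ}\ln(1/\beta)\rceil$ times:
> 1. Set $y_0=0$.
> 2. For $j=0,\dots,J-1$, draw a fresh probe $X$ and set $y_{j+1}=-r\,u\big(\nabla f(y_j+2^{1-j}X)\big)$.
> 3. Record $y_J$ and $f(y_J)$.
>
> **Return** the recorded point with the least value of $f$.

**Theorem 3.3** (Subexponential certification). Let $1<p\le2$ and $h<1/2$. Bisection with Algorithm 1 gives

$$N(\gamma)\le(2/\gamma)^{Cn^{2/q}},$$

where $C$ depends only on $p$ and $h$. A deterministic certifier needs at most an additional factor $\log(2n)$ in the exponent.

Together with Theorem 2.6(b), this gives $\log N(\gamma)=\Theta(n^{2-2/p})$ for every $h\in(h_p,1/2)$ and every fixed $\gamma\le\gamma_0$. The dependence on $\gamma$ also cannot be improved in general.

**Proposition 3.4** (Joint optimality). For $1<p\le2$ there is $h_p'<1/2$ with the following property. For every $h\in(h_p',1/2)$ there are $c,\gamma_0>0$ such that $N(\gamma)\ge\frac13(1/\gamma)^{cn^{2/q}}$ for all $n\ge2$ and $\gamma\le\gamma_0$.

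In this regime, certification costs as much as a grid search in dimension of order $n^{2-2/p}$.

### 3.3 The $\ell_1$ Norm

At $p=1$ the threshold $h_p$ vanishes, while the cost of any fixed gap becomes polynomial.

**Proposition 3.5.** Let $p=1$ and fix $h\in(0,1/2)$. For $\gamma\le h/512$ and $n\ge\gamma^{-2}$, we have $\frac13n^{c/\gamma}\le N(\gamma)\le n^{C/\gamma}$. The upper bound is attained deterministically.

### 3.4 Comparison with Existing Approaches

The closed forms (1) are the case $k=1$ of Theorem 2.4, and they have optimal order for one evaluation. For $1<p\le2$, one more evaluation reduces the gap from order $h$ to order $h^3$. For $p=\infty$, no subexponential number of evaluations changes its order.

The dual certificate of Singla and Feizi (2020) is often exact in $\ell_2$. By Theorem 2.6(b), once $h>3/8$, no efficient method based on evaluations and a bound on the Hessian norm can always be exact.

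Input-space branch and bound with a global curvature constant evaluates the network in or near the threat ball. By Theorem 2.6(c), it needs $e^{\Omega(n)}$ evaluations above the threshold, whatever the branching rule. For $1<p<2$, Algorithm 1 needs $e^{o(n)}$. Apart from Theorem 2.5(c), our lower bounds do not cover methods that extract more from the weights, such as local or third-order bounds.

## 4 Conclusion

We determined how far further evaluations can narrow the gap between curvature-based robustness and attack certificates. The norm decides whether there is a floor or a threshold. For $1<p\le2$, it also sets an effective dimension $n^{2-2/p}$ for certification above the threshold.

The results are worst-case, and we ran no experiments. Iteration (4) is cheap, but the constants in Algorithm 1 are too large for direct use. We have not settled the critical case $h=h_p$, the joint dependence on $n$ and $\gamma$ for $h_p<h\le h_p'$, or the exact constant in the floor. We also do not know whether deterministic certifiers need the extra logarithm.

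## Impact Statement

This work is theoretical. It describes what a curvature bound can guarantee about a model, and may help avoid effort on certificates that cannot be improved.

## Appendix A: Theorems and Proofs

Adding coordinates that a function ignores changes neither its curvature nor its radius. In the lower bounds we may therefore use only some of the coordinates, for instance an even number of them.

**Proof of Lemma 2.2.** The gradient bounds follow from $h\overline\varepsilon=1-\mu$. For $r\le\overline\varepsilon$, a steepest descent step of length $t$ from a minimizer on $B_r$ gives $V(r+t)\le V(r)-\mu t+ht^2/2$. Subdividing into small steps yields

$$V(r)-V(r')\ge\mu(r'-r)\qquad(0\le r\le r'\le\overline\varepsilon).$$

By continuity, $V(\varepsilon^*)=0$. If $f(x)<0$, then $\varepsilon^*\le r$ by definition. If $f(x)\ge0$ and $r>\varepsilon^*$, then $\mu(r-\varepsilon^*)\le-V(r)\le\mu\ell/4$. ∎

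Since $f$ is $2$-Lipschitz on $B_{\overline\varepsilon}$, moving toward the origin also shows that

$$x\in B_{\overline\varepsilon},\ f(x)<0\quad\Longrightarrow\quad\varepsilon^*(f)\le\|x\|_p-\tfrac12|f(x)|.\tag{10}$$

**Proof of Lemma 2.3.** Wherever $f_0=f_1$, the nonnegative function $f_0-f_1$ is minimal, so the gradients agree as well. Run a certifier with $N$ evaluations on $f_0$, independently of $f_1$. With probability at least $2/3-N\pi$, it is correct and queries only points of agreement. On this event, the run on $f_1$ with the same random choices returns the same interval, and this interval misses $\varepsilon^*(f_1)$. Hence $2/3-N\pi\le1/3$. ∎

**Proof of Theorem 2.4(a).** Take $h\le1/10$, and let $A_j$ be the linearization of $f$ at $x_j$, so that $\rho_j=A_j(0)/\|g_j\|_q$. If $\|x_j\|_p\le2$, then $A_j(0)$ and $\|g_j\|_q$ both lie in $[0.8,1.2]$. By induction, $\rho_j\in[2/3,3/2]$ for all $j$.

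Let $t_j=\|x_{j+1}-x_j\|_p\le3$. Then $\|g_{j+1}-g_j\|_q\le ht_j$. Comparing $A_j$ and $A_{j+1}$ at $x_{j+1}$ gives $|A_{j+1}(0)-A_j(0)|\le ht_j^2/2+2ht_j$. Thus $|\rho_{j+1}-\rho_j|\le Cht_j$.

Adding (2) for the pairs $(g_j,u(g_{j+1}))$ and $(g_{j+1},u(g_j))$ gives $\|u(g_{j+1})-u(g_j)\|_p^{\bar p-1}\le Cht_j$. Consequently $t_{j+1}\le(Cht_j)^{1/(\bar p-1)}$. Since $t_1=1$,

$$t_k\le\bar t:=(Ch)^{(\alpha_k-1)/2},$$

where $C$ depends only on $p$. For small $h$ we have $\bar t\le1$.

*Attack side.* With $w=2h\bar t^2$,

$$f\big((\rho_k+w)u(g_k)\big)\le-0.8w+\tfrac h2(\bar t+w)^2<0.$$

*Robustness side.* Let $0<w\le1/2$ and $\|y\|_p\le\rho_k-w$. Put $y'=y+wu(g_k)\in B_{\rho_k}$ and $z=\|y'-x_{k+1}\|_p$. By (2),

$$A_k(y)=A_k(y')+w\|g_k\|_q\ge cz^{\bar p}+0.8w.$$

Since $\|y-x_k\|_p\le z+w+\bar t$, we obtain

$$f(y)\ge0.8w+cz^{\bar p}-\tfrac32h(z^2+w^2+\bar t^2)\ge\tfrac12w-\tfrac32h\bar t^2-E,$$

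where $E=\sup_{z\ge0}(\frac32hz^2-cz^{\bar p})$. If $p\le2$, then $E=0$ for small $h$. If $p>2$, then $E\le Ch^{p/(p-2)}\le Ch^{\alpha_k}$. The choice $w=3h\bar t^2+2E$ gives $f(y)\ge0$.

The two sides together give $|\varepsilon^*(f)-\rho_k|\le Ch^{\alpha_k}$. For $p>2$ the exponents $\alpha_k$ are bounded, so $C$ and $h_0$ can be chosen independently of $k$. ∎

**Proof of Theorem 2.4(b).** Take $n=k(k+1)$ and split the coordinates into $k$ blocks of size $k+1$. Let $a_1=e_1$ if $p\ge2$, and $a_1=n^{-1/q}\mathbf 1$ if $p<2$.

When query $j\ge2$ arrives, choose a unit $\ell_q$ vector $a_j$ that is supported on block $j$, has coordinate sum zero, and is orthogonal to queries $2,\dots,j$. These are at most $k$ linear conditions, so $a_j$ exists. With $z_j=\langle a_j,x\rangle$ and $\beta=h/(2k)$, define

$$f_\lambda(x)=1-z_1-\beta\Big(\sum_{j<k}z_jz_{j+1}+\frac\lambda2z_k^2\Big),\qquad\lambda\in\{0,1\}.$$

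Since $|z_j|\le\|x\|_p$, both functions lie in $\mathcal F$. At query $i$ we have $z_j=0$ for all $j\ge i$. The answer therefore involves only $a_1,\dots,a_i$ and does not depend on $\lambda$. So the construction is consistent, and the certifier returns the same interval for both functions.

Let $r=\varepsilon^*(f_0)$ and let $x$ minimize $f_0$ on $B_r$, so that $f_0(x)=0$. If $p\ge2$, we may flip the signs of blocks and assume that all $z_j\ge0$. By (9), $x=r\,u(g)$, where

$$g=\sum_jc_ja_j,\qquad c_1=1+\beta z_2,\qquad c_j=\beta(z_{j-1}+z_{j+1})\quad(j\ge2),$$

and $z_{k+1}=0$. The numbers $r,z_1,c_1,\|g\|_q$ are $1+O(h)$, and $c_j=O(h)$ for $j\ge2$.

If $p\ge2$, the supports of the $a_j$ are disjoint. Hence, for $j\ge2$,

$$z_j=r(c_j/\|g\|_q)^{q-1}\ge c(hz_{j-1})^{1/(p-1)}.$$

If $p<2$, the zero-sum condition gives, for $j\ge2$,

$$z_j=r\|g\|_q^{1-q}\sum_ia_{j,i}\Big[(c_1n^{-1/q}+c_ja_{j,i})^{q-1}-(c_1n^{-1/q})^{q-1}\Big].$$

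By the mean value theorem, $c|c_j|\le|z_j|\le C|c_j|$. For small $h$, downward induction from $z_{k+1}=0$ gives $|z_{j+1}|\le|z_j|$ for all $j$. It follows that $|z_j|\ge ch|z_{j-1}|$.

In both cases $|z_k|\ge ch^{(\alpha_k-1)/2}$. Since $f_1(x)=-\beta z_k^2/2$, (10) gives $\varepsilon^*(f_1)\le\varepsilon^*(f_0)-ch^{\alpha_k}$. ∎

The next lemma hides a perturbation that uses almost all of the curvature budget. This is what makes the threshold exact.

**Lemma A.1** (Hidden direction). Let $1<p\le\infty$, let $0<\kappa<1$, and let $n$ be even. Let $\zeta=(\zeta',-\zeta')$ with $\zeta'$ uniform on $\{\pm1\}^{n/2}$, and put

$$a=n^{-1/q}\mathbf 1,\qquad v_0=n^{-1/p}\mathbf 1,\qquad b=n^{-1/q}\zeta,\qquad v=n^{-1/p}\zeta.$$

There are $M,c>0$, depending only on $\kappa$, and a function $\psi\ge0$ of curvature at most $1$, depending on $\zeta$, such that:

1. $\psi(y)=\kappa/2$ whenever $\langle b,y\rangle=1$ and $\|y\|_p\le2$.
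2. $\psi$ vanishes near $0$ and wherever $|\langle a,y\rangle|\ge4M$.
3. $\mathbb P(\psi(y)>0)\le\exp(-c\min\{n,n^{2/q}\})$ for every $y$.
4. If $p\le2$ and $\|y\|_p\le K$, then $\mathbb P(\psi(y)>0)\le e^{-c'n}$, where $c'=c'(p,\kappa,K)>0$.

*Proof.* Choose $\eta\in(0,1)$ with $(1-\eta)^2/(1+\eta)=\kappa$, and let $M=12/\eta$. The step function $S(t)=\phi(t)-\phi(t-1)$ equals $0$ for $t\le0$, equals $t^2/2$ on $[0,1]$, and equals $1$ for $t\ge2$. It satisfies $0\le S,S'\le1$, and $|S''|\le1$ almost everywhere. With $\omega=\min\{1,n^{2/p-1}\}$, define

$$Q(y)=\tfrac14\big(\omega\|y\|_2^2+\langle a,y\rangle^2\big),\qquad\chi=1-S\big(Q/M^2-1\big),\qquad\psi(y)=\frac{S(\langle b,y\rangle-\eta)\,\chi(y)}{1+\eta}.$$

The form $Q$ is positive semidefinite and $Q(y)\le\frac12\|y\|_p^2$. By Cauchy–Schwarz, $Q$ has curvature at most $1$ and $\|\nabla Q\|_q\le\sqrt{2Q}$. Since $\chi=0$ where $Q\ge3M^2$, the function $\chi$ is $(\sqrt6/M)$-Lipschitz and has curvature at most $7/M^2$. By the product rule, the curvature of $\psi$ is at most

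$$\frac{1+2\sqrt6/M+7/M^2}{1+\eta}\le1.$$

Items 1 and 2 follow directly from the definition.

If $\psi(y)>0$, then $\langle b,y\rangle>\eta$ and $\omega\|y\|_2^2\le12M^2$. Hoeffding's inequality gives

$$\mathbb P(\langle b,y\rangle>\eta)\le\exp\big(-\eta^2n^{2/q}/(4\|y\|_2^2)\big).$$

Since $\omega n^{2/q}=\min\{n,n^{2/q}\}$, item 3 follows.

For item 4, choose $\lambda$ with $K^p\lambda^{1-p}=\eta/2$. The coordinates with $|y_i|>\lambda n^{-1/p}$ contribute at most $\eta/2$ to $\langle b,y\rangle$. The remaining coordinates have squared $\ell_2$ norm at most $K^p\lambda^{2-p}n^{1-2/p}$. Apply Hoeffding's inequality to them at level $\eta/2$, and use $2/q+2/p-1=1$. ∎

**Proof of Theorem 2.5.** For $p<\infty$, Bernoulli's inequality gives

$$(1-h\tau^2/2)^p+\tau^p\ge1-\tfrac p2h\tau^2+\tau^p\ge1-\big(\tfrac p2-1\big)h^{p/(p-2)}.$$

The choice $\tau=h^{1/(p-2)}$ attains this bound up to $O(h^{2p/(p-2)})$. For $p=\infty$, the number $R=R(h)$ solves $R=1-hR^2/2$. This proves (5).

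(a) For $p=\infty$, use (1). For $p<\infty$,

$$\alpha_k=\frac p{p-2}-\frac{2}{(p-2)(p-1)^{k-1}}.$$

Apply Theorem 2.4(a), whose constants here do not depend on $k$, with the least $k$ such that $(p-1)^{k-1}\ge\log(1/h)$.

(b) Write $x=(t,y)$ with $t\in\mathbb R$ and $y$ of even dimension. Let $\tau$ attain $R(h)$. It is positive because $R(h)<1$. With $\psi$ from Lemma A.1, put

$$f_0=1-t,\qquad f_1=f_0-h\tau^2\psi(y/\tau).$$

Both functions lie in $\mathcal F$, and $\varepsilon^*(f_0)=1$. Taking $y=\tau v$ gives $\varepsilon^*(f_1)\le\|(1-\kappa h\tau^2/2,\tau)\|_p$. This is less than $1-\gamma$ when $\kappa$ is close to $1$. Item 3 of Lemma A.1 and Lemma 2.3 give the lower bound. The upper bound was noted after Lemma 2.2.

(c) Bhattiprolu et al. (2018, Theorem 1.3) prove that, for $2<p\le\infty$, it is NP-hard to approximate $\|W\|_{p\to2}$ within any factor smaller than $(\mathbb E|\mathsf g|^q)^{-1/q}$, where $\mathsf g$ is a standard Gaussian. This number exceeds $1$. So there is a rational $\rho>1$ such that approximating $\|W\|_{p\to2}^2$ within a factor $\rho^2$ is NP-hard.

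Let $W\ne0$ have $d$ columns, and suppose we know a rational $U\ge\|W\|_{p\to2}^2$. With $s=1+U$, consider

$$f(t,y)=1-t-\frac hU\sum_i\big[\phi_s((Wy)_i)+\phi_s(-(Wy)_i)\big].$$

This is a one-hidden-layer network, since $t=\phi(t+\frac12)-\phi(\frac12-t)$. Its Hessian in $y$ lies between $-hW^\top W/U$ and $0$, so $f\in\mathcal F$. Its radius is at most $1$, and on $B_1$ it equals $1-t-\frac h{2U}\|Wy\|_2^2$. Therefore

$$\varepsilon^*(f)=R(h\lambda),\qquad\lambda=\|W\|_{p\to2}^2/U.$$

The function $R$ is nonincreasing. Let $\gamma=ch^{p/(p-2)}$. By (5), if $c$ and $h$ are small, there is a rational $r_0$ with $R(h/\rho)\le r_0<R(h/\rho^2)-\gamma$.

Suppose we are given an interval of length at most $\gamma$ containing $\varepsilon^*(f)$. If its lower end exceeds $r_0$, then $\lambda<1/\rho$, and we repeat with $U/\rho$ in place of $U$. Otherwise $\lambda>\rho^{-2}$, and $U$ is the desired approximation. We start from $U=d\|W\|_F^2$. Since $\|W\|_{p\to2}^2\ge\|W\|_F^2/d$, the process stops after $O(\log d)$ rounds. ∎

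**Proof of Theorem 2.6(a).** For $r\le\overline\varepsilon$, let $T_r(x)=-r\,u(\nabla f(x))$. Along any segment in $B_{\overline\varepsilon}$, the gradient has norm at least $\mu$. By (3), $T_r$ is Lipschitz on this ball with constant

$$\frac{rh(q-1)}{\mu}\le\theta:=\frac{(q-1)(1-\mu)}{\mu}.$$

We have $\theta<1$ exactly when $\mu>1/p$, that is, when $h<h_p$. By (9), the unique fixed point of $T_r$ is then the global minimizer $x_r$. Moreover, $\|x_r-x_{r'}\|_p\le|r-r'|/(1-\theta)$.

At a bisection stage of length $\ell$, it suffices to find a point of $B_r$ within $\mu\ell/8$ of $x_r$. The next midpoint $r'$ is within $\ell$ of $r$, and the next length is at least $\ell/2$. Starting from the point already found, a bounded number of iterations of $T_{r'}$ therefore suffices. The same holds for the first stage, starting from $0$. There are $O(\log(2/\gamma))$ stages. ∎

**Proof of Theorem 2.6(b,c).** Now $\mu<1/p$. Fix $G\in(\mu,1/p)$, and put

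$$t_0=\frac{1-G}{h},\qquad\Gamma(t)=1-t+h\phi_{t_0}(t).$$

The function $\Gamma$ is decreasing, and $\Gamma(t_0)=(G^2-\mu^2)/(2h)>0$. So its root $r$ exceeds $t_0$, and

$$\Gamma(t)=G(r-t)\qquad(t\ge t_0).\tag{11}$$

In the notation of Lemma A.1, the function $f_0(x)=\Gamma(\langle a,x\rangle)$ lies in $\mathcal F$ and has radius $r$.

Since $G<1/p$, we have $hr>1-G>(p-1)G$. We can therefore choose $\kappa<1$ and $\lambda$ with

$$\frac{p-1}{2r}<\lambda<\frac{\kappa h}{2G}.$$

For $\tau>0$ with $4M\tau<r-t_0$ and $\lambda\tau\le1$, let

$$f_1(x)=f_0(x)-h\tau^2\,\psi\big((x-rv_0)/\tau\big).$$

By item 2 of Lemma A.1, the perturbation is supported in $\{\langle a,x\rangle>t_0\}$. This set avoids the origin, and $f_0$ is affine on it. Hence $f_1\in\mathcal F$.

Consider $x=(r-\lambda\tau^2)v_0+\tau v$. Since $\langle a,v\rangle=\langle b,v_0\rangle=0$, item 1 and (11) give

$$f_1(x)=\tau^2(G\lambda-\kappa h/2)<0.$$

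Half the coordinates of $n^{1/p}x$ equal $r-\lambda\tau^2+\tau$, and the other half equal $r-\lambda\tau^2-\tau$. So the norm of $x$ does not depend on $n$ or $\zeta$, and

$$\|x\|_p=r-\Big(\lambda-\frac{p-1}{2r}\Big)\tau^2+O(\tau^4).$$

Fixing a small $\tau$ gives $\varepsilon^*(f_1)<r-\gamma_0$ for some $\gamma_0=\gamma_0(p,h)>0$.

Part (b) now follows from Lemma 2.3 and item 3. Part (c) follows from Lemma 2.3 and item 4, because $x\in B_K$ implies $\|(x-rv_0)/\tau\|_p\le(K+2)/\tau$. ∎

**Proof of Remark 2.7.** One hidden layer computes the identity, $S$ and $\Gamma$. It also computes $2\phi_s(t)+2\phi_s(-t)$, which equals $t^2$ on $[-s,s]$ and is at least $s^2$ elsewhere. For large $s$, replacing the squares in $Q$ by this function leaves $\chi$ unchanged. So two hidden layers compute both factors of $\psi$. These factors lie in $[0,1]$, and a third layer multiplies them through $4AB=(A+B)^2-(A-B)^2$. ∎

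**Proof of Lemma 3.1.** Add the steps one at a time. In the Taylor expansion for step $j$, the linear term has mean zero and the remainder is at most $\frac L2\|Z_j\|_p^2$ in absolute value. Summing proves (6).

For (7), we may assume $\sigma>0$. We first bound the bias. The function $F(x)=\mathbb Ef(x+Z)-f(x)$ has curvature at most $2L$, and $|F|\le L\sigma^2/2$ everywhere by (6). For any unit $\ell_p$ vector $w$,

$$\sigma\langle\nabla F(x),w\rangle\le F(x+\sigma w)-F(x)+L\sigma^2\le2L\sigma^2.$$

Thus $\|\mathbb E\nabla f(x+Z)-\nabla f(x)\|_q\le2L\sigma$.

We next bound the fluctuation. Let $D_j$ be the Doob martingale differences of $\nabla f(x+Z)$ with respect to $Z_1,\dots,Z_s$. Independence gives $\|D_j\|_q\le L(\|Z_j\|_p+\mathbb E\|Z_j\|_p)$. Apply the second inequality of (3) to the successive partial sums. The linear terms have mean zero, so

$$\mathbb E\Big\|\sum_jD_j\Big\|_q^2\le(q-1)\sum_j\mathbb E\|D_j\|_q^2\le4(q-1)L^2\sigma^2.$$

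The left side of (7) is therefore at most $(2+2\sqrt{q-1})L\sigma\le4\sqrt qL\sigma$. ∎

**Proof of Proposition 3.2.** Replacing $f$ by $z\mapsto f(y+tz)$, we may assume $y=0$ and $t=1$. Then $\|x\|_1\le n^{1/q}$. Let $\nu$ be the uniform law on $\{\pm e_i\}$, and define

$$w(\pm e_i)=2n^{1-1/q}\max\{\pm x_i,0\}+1-n^{-1/q}\|x\|_1.$$

Then $w\ge0$, $\mathbb E_\nu w=1$ and $\mathbb E_\nu[w(\xi)\xi]=n^{-1/q}x$. Moreover,

$$\|w\|_{L_p(\nu)}\le2^{1/q}\|x\|_p+1\le3.$$

Let $\mathbb P_x$ be the law under which the $\xi_j$ are independent with density $w$ relative to $\nu$. Under this law, $X=x+\sum_jZ_j$, where the steps $Z_j=(n^{1/q}\xi_j-x)/s$ are centered and $\sigma\le2n^{1/q}/\sqrt s$.

Let $A$ be the event $\|\nabla f(X)-\nabla f(x)\|_q\le\eta L$. By (7), the choice of $s$ and Markov's inequality, $\mathbb P_x(A)\ge1/2$. Hölder's inequality gives

$$\tfrac12\le\mathbb P_x(A)=\mathbb E\Big[\mathbf 1_A\prod_jw(\xi_j)\Big]\le\mathbb P(A)^{1/q}\,3^s.$$

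Hence $\mathbb P(A)\ge6^{-qs}$. ∎

**Proof of Theorem 3.3.** Fix a minimizer $x_r$ and put $t_j=2^{1-j}$. Initially $\|y_0-x_r\|_p\le t_0$. Suppose $\|y_j-x_r\|_p\le t_j$. By Proposition 3.2, with conditional probability at least $6^{-qs}$,

$$\|\nabla f(y_j+t_jX)-\nabla f(x_r)\|_q\le\eta ht_j\le\eta t_j/2\le\mu/2.$$

On this event, every point of the segment between the two gradients has norm at least $\mu/2$. By (3), (9) and $r\le2$,

$$\|y_{j+1}-x_r\|_p\le r\cdot\frac{2(q-1)}\mu\cdot\frac{\eta t_j}2\le\frac{t_j}2.$$

So each repetition ends within $t_J$ of $x_r$ with probability at least $6^{-qsJ}$. In that case

$$f(y_J)\le V(r)+2t_J\le V(r)+\mu\gamma/4.$$

All recorded points lie in $B_r$. With probability at least $1-\beta$, Algorithm 1 therefore returns a point to which Lemma 2.2 applies, for any $\ell\ge\gamma$.

Take $\beta=c/\log(2/\gamma)$ and apply a union bound over the bisection stages. The stated count follows from $s=O(n^{2/q})$ and $J=O(\log(2/\gamma))$.

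A successful sequence of probes exists, because success has positive probability. Enumerating all $(2n)^{sJ}$ sequences thus gives the deterministic certifier. ∎

The last two proofs use the Euclidean bump

$$\Lambda_\rho(y)=\frac{\max\{\rho^2-\|y\|_2^2,0\}^2}{8\rho^2}.$$

It has height $\rho^2/8$, and the eigenvalues of its Hessian lie in $[-1/2,1]$.

**Proof of Proposition 3.4.** We construct a decision boundary that touches the ball along a family of dimension $d\ge cn^{2/q}$, and then hide a bump at one of the contact points.

We use Dvoretzky's theorem for $\ell_q$ with $2\le q<\infty$ (Figiel et al., 1977). It states that $\mathbb R^m$ has a subspace of dimension at least $c_qm^{2/q}$ on which $\|y\|_q\le C_qm^{1/q-1/2}\|y\|_2$. Taking $m=n/2$, we obtain an $n\times d$ matrix $W$ whose range consists of vectors $(y,-y)$, with

$$\|Ww\|_2=n^{1/2-1/q}\|w\|_2,\qquad\|Ww\|_q\le C\|w\|_2.$$

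*The contact points.* Let $a$ and $v_0$ be as in Lemma A.1. Put $H(w)=\|a+Ww\|_q$ and $x_w=u(a+Ww)$. Since $H(w)\ge\langle a+Ww,v_0\rangle=1$, (3) shows that $\|x_w-v_0\|_p\le C\|w\|_2$. As $W^\top v_0=0$, the gradient $\nabla H(w)=W^\top x_w$ has norm at most $C\|w\|_2$.

In each pair of coordinates of $a+Ww$, one is at least $n^{-1/q}$. Hence

$$\xi^\top\nabla^2(H^q)\,\xi=q(q-1)\sum_i|(a+Ww)_i|^{q-2}(W\xi)_i^2\ge\|\xi\|_2^2.$$

Also $\nabla^2(H^q)=qH^{q-1}\nabla^2H+q(q-1)H^{q-2}\nabla H\nabla H^\top$. It follows that $\nabla^2H\succeq cI$ on a ball $\|w\|_2\le w_0$, where $c$ and $w_0$ depend only on $p$.

By strong convexity, the conjugate

$$\Phi(z)=\max_{\|w\|_2\le w_0}\{\langle w,z\rangle-H(w)+1\}$$

has a $C$-Lipschitz gradient. It satisfies $\Phi\ge0$ and $\Phi(0)=0$. Hölder's inequality gives

$$\langle a,x\rangle+\Phi(W^\top x)\le1\qquad(x\in B_1),\tag{12}$$

with equality at every $x_w$ with $\|w\|_2\le w_0$.

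*The base function.* Let $P(x)=(\langle a,x\rangle-1,\,W^\top x)$. Fix a smooth cutoff $\chi_0:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$. For $\ell>0$, put

$$\Psi(x)=\Phi(W^\top x)\,\chi_0(\|P(x)\|_2/\ell).$$

On the support of the cutoff, $\Phi\le C\ell^2$ and $\|\nabla\Phi\|_2\le C\ell$. So $\Psi$ has curvature at most some $C_0=C_0(p)$, whatever the value of $\ell$.

Set $G=\min\{1/(8C_0),1/(2p)\}$ and $h_p'=(1-G^2)/2\ge3/8$. For $h>h_p'$ we have $\mu<G<1/p$, so we may take $\Gamma,t_0,r$ as in (11). Note that $1\le r\le\overline\varepsilon$. Let $\ell=(1-t_0/r)/2$ and

$$f_0(x)=\Gamma(\langle a,x\rangle)-Gr\,\Psi(x/r).$$

The second term has curvature at most $1/8\le h/2$. It is supported in $\Omega=\{x:\|P(x/r)\|_2\le\ell\}$. On this set $\langle a,x\rangle>t_0$, so the first term is affine there, and $f_0\in\mathcal F$. By (11) and (12), $f_0\ge0$ on $B_r$, so $\varepsilon^*(f_0)\ge r$. For $\|w\|_2\le c\ell$ we have $\|P(x_w)\|_2\le\ell/2$, and hence $f_0(rx_w)=0$.

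*The hidden bump.* From here on, constants may depend on $h$. Strong convexity gives $\|P(x_w)-P(x_{w'})\|_2\ge c\|w-w'\|_2$. For $\rho\le\ell/2$, a volume argument yields at least $(c/\rho)^d$ points $w$ with $\|w\|_2\le c\ell$ whose images $P(x_w)$ are $2\rho$-separated. Choose one of them uniformly, and set

$$f_1(x)=f_0(x)-c_1\Lambda_\rho\big(P(x/r)-P(x_w)\big).$$

For a small constant $c_1$, the bump has curvature at most $h/2$. It is supported in $\Omega$, so $f_1\in\mathcal F$. By (10), $\varepsilon^*(f_1)\le r-c_1\rho^2/16$.

At any given point, at most one of the bumps is nonzero. Lemma 2.3 with $\rho^2=32\gamma/c_1$ gives $N(\gamma)\ge\frac13(c/\gamma)^{d/2}$. For small $\gamma$, this is at least $\frac13(1/\gamma)^{d/4}$. ∎

**Proof of Proposition 3.5.** Every $x\in B_r$ is the mean of $r\xi$ for some random $\xi\in\{\pm e_i\}$. The average of $s$ independent copies of $r\xi$ lies in $B_r$ and has $\sigma^2\le4r^2/s\le16/s$. By (6), the best of the at most $(2n)^s$ possible averages has value at most $V(r)+8h/s$. Lemma 2.2 with $s=\lceil32h/(\mu\gamma)\rceil$ gives the upper bound.

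For the lower bound, let $f_0(x)=1-\sum_ix_i$, which has radius $1$. Put

$$s=\Big\lfloor\frac h{512\gamma}\Big\rfloor,\qquad w=\frac h{256s}\ge2\gamma,\qquad\rho=\frac1{4\sqrt s}.$$

Take $s$ disjoint blocks of $\lfloor n/s\rfloor$ coordinates, and choose one coordinate uniformly and independently from each. Let $z$ equal $(1-w)/s$ on the chosen coordinates and $0$ elsewhere. Define $f_1(x)=f_0(x)-h\Lambda_\rho(x-z)$.

Since $\|z\|_2>\rho$ and $\|\cdot\|_\infty\le\|\cdot\|_2\le\|\cdot\|_1$, we have $f_1\in\mathcal F$. Also $f_1(z)=-w$, so $\varepsilon^*(f_1)\le1-w<1-\gamma$.

If two choices of $z$ are both within $\ell_2$ distance $\rho$ of a fixed point $x$, they agree in at least $s/2$ blocks. Therefore

$$\mathbb P(f_1(x)\ne f_0(x))\le2^s\lfloor n/s\rfloor^{-s/2}\le n^{-s/4},$$

where the last step uses $\lfloor n/s\rfloor\ge4\sqrt n$. Lemma 2.3 completes the proof. ∎
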